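\documentclass[abstract=true]{scrartcl}

\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{mathtools,amssymb,amsthm,bm}
\usepackage{mathpazo}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\defi}{\coloneqq}

\title{A Short Proof of Optimality for Spectral Design with Prior Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In a spectral design problem, $k$ vectors are chosen from the unit ball of $\R^d$, their outer products are added to a given positive semidefinite matrix, and a symmetric convex function of the resulting eigenvalues is minimized.
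Kleywegt, Milz, Singh, and Xie showed that water filling solves this nonconvex problem: exactly in time $O(d^3+kd)$ for non-increasing criteria, and approximately with logarithmically many function evaluations for Lipschitz criteria.
We give a short, self-contained proof of their theorem.
The proof tracks the total amount by which the eigenvalues fall short of a threshold.
For thresholds below the water level, no update of the permitted rank does better than water filling; for thresholds above it, no update of the same trace does.
These two one-line inequalities replace the eigenvalue relaxation, the exchange argument, and the support reduction of the original proof.
They also avoid Lidskii's inequality, on which related proofs in frame theory rely.
\end{abstract}

{\small
\noindent\textbf{Key words.}
spectral design, optimal experimental design, water filling, eigenvalue interlacing, frame completion.

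\noindent\textbf{AMS subject classifications.}
Primary: 62K05. Secondary: 15A42, 42C15, 90C25.
}

\section{Introduction}

An experimenter who fits a linear model with $d$ coefficients must decide where to take the next $k$ observations.
Suppose that the design vectors $\bm x^1,\ldots,\bm x^k$ may be placed anywhere in the Euclidean unit ball $B(\bm 0,1)\subset\R^d$, and collect them in the design matrix $\bm X=[\bm x^1,\ldots,\bm x^k]$.
If earlier observations have contributed an information matrix $\bm A$, then the new ones increase it to $\bm A+\bm X\bm X^\top$.

The usual criteria judge a design by the eigenvalues $\lambda_1,\ldots,\lambda_d$ of this matrix \cite{Pukelsheim}.
A-, D-, and E-optimal designs minimize, respectively,
\[
\sum_{j=1}^d \lambda_j^{-1},
\qquad
-\sum_{j=1}^d \log\lambda_j,
\qquad
\max_{1\le j\le d}\lambda_j^{-1}.
\]
With the value $\infty$ outside $(0,\infty)^d$, each of these functions is symmetric, convex, and non-increasing in every coordinate.

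\subsection{Spectral Design Problem}

We write $\mathbb S_d^+$ for the set of real positive semidefinite $d\times d$ matrices, $\bm\lambda(\bm S)$ for the vector of eigenvalues $\lambda_1(\bm S)\le\cdots\le\lambda_d(\bm S)$ of a symmetric matrix $\bm S$, and $(a)_+$ for $\max\{a,0\}$.
Fix $\bm A\in\mathbb S_d^+$, an integer $k\ge1$, and a symmetric convex function $f:\R^d\to\R\cup\{\infty\}$.
With $F(\bm S)\defi f(\bm\lambda(\bm S))$, the problem is
\begin{equation}
\label{eq:design}
\min\left\{F\big(\bm A+\bm X\bm X^\top\big)\;:\;\bm x^1,\ldots,\bm x^k\in B(\bm 0,1)\right\}.
\tag{Spectral-Design}
\end{equation}
A feasible update $\bm X\bm X^\top$ has trace at most $k$ and rank at most
\[
m\defi\min\{d,k\}.
\]
The rank bound is the obstacle to a direct convex formulation, and dropping it can lower the optimal value \cite[Example~1.4]{KMSX}.

\subsection{Our Contributions}

We give a new proof of the following result of Kleywegt, Milz, Singh, and Xie.
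As in their paper, running times count operations on real numbers, including square roots, and an eigendecomposition is charged $O(d^3)$.
Algorithm~\ref{alg:design} is their algorithm with its subroutines written out; see Remark~\ref{rem:same}.

\begin{theorem}[{\cite[Theorem~1.2]{KMSX}}]
\label{thm:main}
For every symmetric convex $f:\R^d\to\R\cup\{\infty\}$, Algorithm~\ref{alg:design} has the following guarantees.
\begin{enumerate}[nosep,label=\textup{\arabic*.}]
\item For non-increasing $f$, it solves \eqref{eq:design} exactly in time $O(d^3+kd)$, and its output is the same for all such $f$.
\item Let $f$ be given by a value oracle and be $L$-Lipschitz, with $L>0$, on the set
\[
\Lambda\defi\left\{\bm\lambda\big(\bm A+\bm X\bm X^\top\big)\;:\;\bm x^1,\ldots,\bm x^k\in B(\bm 0,1)\right\}.
\]
For every $\varepsilon>0$, it finds a feasible design whose value is within $\varepsilon$ of the optimum, using $O(\log(kL/\varepsilon))$ oracle calls and time $O(d^3+kd+d\log(kL/\varepsilon))$.
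\end{enumerate}
\end{theorem}

The Lipschitz condition may refer to any $\ell_p$ norm.
If $\varepsilon\ge kL$, then no oracle call is made and the logarithmic terms are omitted.

The original proof relaxes the problem to an allocation among $d$ eigenvalues with individual capacities, and solves the relaxation by repeated exchanges.
That solution may change more than $k$ eigenvalues, so a further case analysis rearranges it into one that changes at most $k$.
The Schur--Horn theorem and a cited algorithm then supply the design vectors.

We start from the final answer, which raises only the $m$ smallest eigenvalues of $\bm A$, and compare it directly with an arbitrary competitor.
The comparison uses the \emph{deficit} of a vector $\bm z\in\R^d$ below a threshold $\tau\in\R$,
\[
D_\tau(\bm z)\defi\sum_{j=1}^d(\tau-z_j)_+ .
\]
At each threshold only one of the two constraints is needed: the rank if $\tau$ is below the water level, and the trace if $\tau$ is above it.
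Each case takes one line (Proposition~\ref{prop:lower}).
Deficits ignore the order of the coordinates, so nothing has to be rearranged.
The same two lines cover $k<d$ and $k\ge d$, as well as monotone and non-monotone criteria.

The remaining ingredients are classical, and we prove them in full.
The only results taken as known are the spectral theorem and the separation of a point from a polytope by a hyperplane.

\subsection{Related Literature}

Problem~\eqref{eq:design}, the reduction to a search over the trace, and the complexity bounds are from \cite{KMSX}, which also develops an application to derivative-free optimization.
Like that paper, we use the rank bound through Weyl's interlacing inequalities.

When the norms of the new vectors are prescribed, the problem is known in frame theory as optimal frame completion.
Massey, Ruiz, and Stojanoff \cite[Theorem~3.12]{MRS13} found the spectrum that is least in the majorization order among positive semidefinite updates of bounded rank and given trace, and applied it to completions by vectors of equal norm.
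The statement of Proposition~\ref{prop:lower} is therefore essentially theirs.
Their proof first characterizes all attainable spectra and then minimizes over them.
Arbitrary prescribed norms are treated in \cite{MRS14} and by Fickus, Marks, and Poteet \cite{FMP}.
The latter authors also combine interlacing with the trace to bound sums of positive parts, in their case to describe the attainable spectra.

The shortest earlier route to the lower bound that we know of is the one in \cite[Section~4]{MRS15}.
It has two stages: Lidskii's inequality reduces the matrix problem to a vector problem, and the vector problem is then shown to have a least element for majorization.
Our argument has one stage, because the two deficit estimates handle a general update as easily as a diagonal one.
Its prerequisites are also lighter.
That route needs Schur-convexity too, and the short proof of Lidskii's inequality by Li and Mathias \cite{LiMathias} starts from the eigenvalue monotonicity in Lemma~\ref{lem:interlace}, whereas we need no eigenvalue inequality beyond that lemma.

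Testing majorization with the functions $(\tau-\cdot)_+$ goes back to Hardy, Littlewood, and P\'olya \cite{HLP}, and the separation argument in Lemma~\ref{lem:deficit} to Rado \cite{Rado}; see also \cite{MOA}.
The decomposition of a positive semidefinite matrix into rank-one terms of equal trace is a theorem of Fillmore \cite{Fillmore}.
We compute it by the plane rotations of Bendel and Mickey \cite{BendelMickey} and Chan and Li \cite{ChanLi}, applied directly to the vectors as in \cite{DHST}.
None of these tools is new.
Our contribution is the proof of Proposition~\ref{prop:lower} and the resulting short derivation of Theorem~\ref{thm:main}.

\section{A Lower Bound for Spectral Design}

We define the water-filling update with trace $s$, show that it is the best update with that trace and rank at most $m$, and then examine how its value depends on $s$.

\subsection{The Water-Filling Update}

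Write $\bm A=\sum_{j=1}^d t_j\,\bm q^j(\bm q^j)^\top$, where $\bm t=\bm\lambda(\bm A)$ and $\bm q^1,\ldots,\bm q^d$ are orthonormal.
For a budget $s\ge0$, define the water level and the increments by
\begin{equation}
\label{eq:water}
c(s)\defi\min_{1\le p\le m}\frac{s+t_1+\cdots+t_p}{p},
\qquad
b_j(s)\defi
\begin{cases}
(c(s)-t_j)_+, & 1\le j\le m,\\
0, & m<j\le d.
\end{cases}
\end{equation}
The vector $\bm b(s)$ can be computed from $\bm t$ in time $O(d)$, and each of its coordinates is non-decreasing in $s$.
By the definition of $c(s)$, the largest of the partial sums $\sum_{j\le p}(c(s)-t_j)$, $1\le p\le m$, equals $s\ge0$.
Their terms are non-increasing in $j$, so the positive terms add up to $s$; that is, $\sum_j b_j(s)=s$.
Hence
\[
\bm M(s)\defi\sum_{j=1}^m b_j(s)\,\bm q^j(\bm q^j)^\top
\]
is positive semidefinite, with trace $s$ and rank at most $m$.
We denote its objective value by
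\[
g(s)\defi F\big(\bm A+\bm M(s)\big)=f\big(\bm t+\bm b(s)\big).
\]

\subsection{The Lower Bound}

We need two textbook facts.
The first is a special case of Weyl's inequalities \cite[Section~4.3]{HornJohnson}.

\begin{lemma}[Interlacing]
\label{lem:interlace}
Let $\bm S$ be symmetric, and let $\bm M\in\mathbb S_d^+$ have rank at most $m$.
Then $\lambda_j(\bm S)\le\lambda_j(\bm S+\bm M)$ for all $j$, and $\lambda_j(\bm S+\bm M)\le\lambda_{j+m}(\bm S)$ for $j\le d-m$.
\end{lemma}

\begin{proof}
Let $\bm B,\bm C$ be symmetric with $\bm v^\top\bm B\bm v\le\bm v^\top\bm C\bm v$ on a subspace $W$ of codimension at most $r$, and let $j\le d-r$.
Since $r+(j-1)+(d-j-r)<d$, some unit vector $\bm v\in W$ is orthogonal to the first $j-1$ eigenvectors of $\bm B$ and the last $d-j-r$ eigenvectors of $\bm C$.
Thus
\[
\lambda_j(\bm B)\le\bm v^\top\bm B\bm v\le\bm v^\top\bm C\bm v\le\lambda_{j+r}(\bm C).
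\]
Take $(\bm B,\bm C,W,r)$ to be $(\bm S,\bm S+\bm M,\R^d,0)$ and then $(\bm S+\bm M,\bm S,\ker\bm M,m)$.
\end{proof}

The second says that deficits control every symmetric convex function \cite{HLP,Rado}.

\begin{lemma}[Deficit test]
\label{lem:deficit}
If $\bm y,\bm z\in\R^d$ have the same coordinate sum and $D_\tau(\bm y)\le D_\tau(\bm z)$ for all $\tau\in\R$, then $f(\bm y)\le f(\bm z)$.
\end{lemma}

\begin{proof}
As $f$ is symmetric and convex, it suffices to show that $\bm y$ is a convex combination of permutations of $\bm z$.
If it is not, then some $\bm w$ satisfies $\bm w^\top\bm y<\bm w^\top\bm z'$ for every permutation $\bm z'$ of $\bm z$.
Relabel the coordinates so that $w_1\ge\cdots\ge w_d$, and then permute $\bm z$ so that $z_1\le\cdots\le z_d$.
For $\tau=z_p$,
\[
\sum_{j\le p}(\tau-y_j)\le D_\tau(\bm y)\le D_\tau(\bm z)=\sum_{j\le p}(\tau-z_j).
\]
So $e_p\defi\sum_{j\le p}(y_j-z_j)\ge0$ for every $p$, and $e_d=0$.
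Summation by parts gives $\bm w^\top(\bm y-\bm z)=\sum_{p<d}(w_p-w_{p+1})e_p\ge0$, a contradiction.
\end{proof}

The next proposition is the main step.

\begin{proposition}
\label{prop:lower}
If $\bm M\in\mathbb S_d^+$ has trace $s$ and rank at most $m$, then $F(\bm A+\bm M)\ge g(s)$.
\end{proposition}

\begin{proof}
Let $\bm y=\bm t+\bm b(s)$ and $\bm z=\bm\lambda(\bm A+\bm M)$.
Both have coordinate sum $\Tr(\bm A)+s$, so by Lemma~\ref{lem:deficit} it is enough to compare their deficits.

If $\tau\le c(s)$, then $y_1,\ldots,y_m\ge\tau$.
Lemma~\ref{lem:interlace} gives $z_{j-m}\le t_j$ for $j>m$, and so
\[
D_\tau(\bm y)\ =\ \sum_{j>m}(\tau-t_j)_+\ \le\ \sum_{j>m}(\tau-z_{j-m})_+\ \le\ D_\tau(\bm z).
\]
If $\tau\ge c(s)$, then every coordinate that is raised ends at $c(s)\le\tau$, so the whole budget goes toward reducing the deficit.
Lemma~\ref{lem:interlace} gives $z_j-t_j\ge0$, and so
\[
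D_\tau(\bm y)\ =\ D_\tau(\bm t)-s\ =\ \sum_{j=1}^d\big[(\tau-t_j)_+-(z_j-t_j)\big]\ \le\ D_\tau(\bm z).
\qedhere
\]
\end{proof}

\subsection{Dependence on the Budget}

If $f$ is non-increasing, then so is $g$, because $\bm b(s)$ is non-decreasing in $s$.
For other criteria we search over $s$, using the following properties.

\begin{lemma}
\label{lem:budget}
The function $g$ is convex on $[0,\infty)$, and for $0\le s\le s'$,
\[
\big\|\bm\lambda(\bm A+\bm M(s'))-\bm\lambda(\bm A+\bm M(s))\big\|_1=s'-s.
\]
\end{lemma}

\begin{proof}
For $\theta\in(0,1)$, the matrices $\theta\bm M(s)+(1-\theta)\bm M(s')$ and $\bm M(s')-\bm M(s)$ are positive semidefinite.
Their ranges lie in the span of $\bm q^1,\ldots,\bm q^m$, so they have rank at most $m$.
Proposition~\ref{prop:lower}, applied to the first, gives
\[
g\big(\theta s+(1-\theta)s'\big)
\le f\big(\bm t+\theta\bm b(s)+(1-\theta)\bm b(s')\big)
\le\theta g(s)+(1-\theta)g(s').
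\]
Lemma~\ref{lem:interlace}, applied to the second, shows that $\bm\lambda(\bm A+\bm M(s'))-\bm\lambda(\bm A+\bm M(s))$ is nonnegative.
Its coordinates add up to the difference of the traces, which is $s'-s$.
\end{proof}

\section{Construction of an Optimal Design}

To attain the lower bound, we must write $\bm M(s)$ as a sum of $k$ outer products of vectors in the unit ball.
Its scaled eigenvectors give the right sum but may be too long, so we equalize their lengths.

\subsection{A Design Attaining the Lower Bound}

The following lemma is the rotation method of \cite{BendelMickey,ChanLi,DHST}.

\begin{lemma}
\label{lem:rotate}
Let $\bm v^1,\ldots,\bm v^k\in\R^d$ be pairwise orthogonal vectors, possibly zero, with mean squared norm $\mu$.
In time $O(kd)$, one can compute $\bm x^1,\ldots,\bm x^k$, each of squared norm $\mu$, such that $\sum_i\bm x^i(\bm x^i)^\top=\sum_i\bm v^i(\bm v^i)^\top$.
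\end{lemma}

\begin{proof}
If all the squared norms equal $\mu$, output the given vectors.
Otherwise two of them, $\bm u$ and $\bm v$, satisfy $\|\bm u\|_2^2<\mu<\|\bm v\|_2^2$.
Solve $\theta\|\bm u\|_2^2+(1-\theta)\|\bm v\|_2^2=\mu$ for $\theta\in(0,1)$, and set
\[
\bm x=\sqrt{\theta}\,\bm u+\sqrt{1-\theta}\,\bm v,
\qquad
\bm w=\sqrt{1-\theta}\,\bm u-\sqrt{\theta}\,\bm v.
\]
Then $\bm x\bm x^\top+\bm w\bm w^\top=\bm u\bm u^\top+\bm v\bm v^\top$, and $\|\bm x\|_2^2=\mu$ because $\bm u\perp\bm v$.
Output $\bm x$, and replace $\bm u$ and $\bm v$ by $\bm w$.
The remaining $k-1$ vectors are pairwise orthogonal with mean squared norm $\mu$, so we can repeat.
Keep the vectors in three lists, according to whether their squared norm is below, equal to, or above $\mu$.
Building the lists takes time $O(kd)$, and each of the at most $k-1$ steps takes time $O(d)$.
\end{proof}

\subsection{Computing an Optimal Design}

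Algorithm~\ref{alg:design} chooses a budget and then factors the corresponding update.

\begin{algorithm}[ht]
\caption{Spectral Design by Water Filling}
\label{alg:design}
\begin{enumerate}[label=\textup{\arabic*.},nosep]
\item Compute the eigenvalues $t_1\le\cdots\le t_d$ and orthonormal eigenvectors $\bm q^1,\ldots,\bm q^d$ of $\bm A$.
\item If $f$ is non-increasing, set $s=k$.
Otherwise, start with the interval $[0,k]$.
While its length exceeds $\varepsilon/L$, evaluate $g$ at the points $s_1<s_2$ that cut it into thirds; discard the part to the right of $s_2$ if $g(s_1)\le g(s_2)$, and the part to the left of $s_1$ otherwise.
Let $s$ be any point of the final interval.
\item Apply Lemma~\ref{lem:rotate} to the vectors $\sqrt{b_j(s)}\,\bm q^j$, $j=1,\ldots,m$, together with $k-m$ zero vectors.
Return $\bm X=[\bm x^1,\ldots,\bm x^k]$.
\end{enumerate}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
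For any $s\in[0,k]$, Step~3 produces vectors of squared norm $s/k\le1$ with $\bm X\bm X^\top=\bm M(s)$.
This is a feasible design of value $g(s)$.
Conversely, by Proposition~\ref{prop:lower}, every feasible $\bm X$ has value at least $g(s)$ for $s=\Tr(\bm X\bm X^\top)\in[0,k]$.
Hence an exact or $\varepsilon$-approximate minimizer of $g$ on $[0,k]$ yields an optimal or $\varepsilon$-optimal design, respectively.
Steps~1 and~3 take time $O(d^3+kd)$.

If $f$ is non-increasing, then $s=k$ minimizes $g$, and the output depends only on $\bm A$ and $k$.
This proves the first statement.

Now let $f$ be $L$-Lipschitz on $\Lambda$.
We have just seen that $\bm\lambda(\bm A+\bm M(s))\in\Lambda$ for all $s\in[0,k]$.
Since every $\ell_p$ norm is at most the $\ell_1$ norm, Lemma~\ref{lem:budget} shows that $g$ is convex and $L$-Lipschitz on $[0,k]$; in particular, it has a minimizer there.
If $g(s_1)\le g(s_2)$, then convexity gives $g\ge g(s_2)$ to the right of $s_2$, and otherwise it gives $g\ge g(s_1)$ to the left of $s_1$.
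Thus the interval in Step~2 always contains a minimizer, and the final $s$ satisfies $g(s)\le\min_{[0,k]}g+\varepsilon$.
The search stops after $\max\{0,\lceil\log_{3/2}(kL/\varepsilon)\rceil\}$ rounds.
By \eqref{eq:water}, each round takes time $O(d)$ and two oracle calls.
This proves the second statement.
\end{proof}

\begin{example}
Take the data of \cite[Example~2.1]{KMSX}: $k=2$, $\bm t=(1,1.1,1.1,1.3,3)^\top$, and $f$ non-increasing.
Then $c(2)=\min\{3,2.05\}=2.05$ and $\bm b(2)=(1.05,0.95,0,0,0)^\top$.
One rotation with $\theta=1/2$ gives the optimal design $\sqrt{0.475}\,\bm q^2\pm\sqrt{0.525}\,\bm q^1$, and the updated eigenvalues are $1.1$, $1.3$, $2.05$, $2.05$, and $3$.
\end{example}

The following remark is not used in the proof.
It confirms that the algorithm analyzed here is the one in the original theorem.

\begin{remark}
\label{rem:same}
Put $t_j=\infty$ for $j>d$.
Algorithm~1 of \cite{KMSX} uses the capped increments
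\[
\beta_j=\min\{(c-t_j)_+,\,t_{j+m}-t_j\}=(c-t_j)_+-(c-t_{j+m})_+,
\qquad j=1,\ldots,d,
\]
at the level $c\ge t_1$ where they add up to $s$.
Their sum telescopes to $\sum_{j\le m}(c-t_j)_+$, which is strictly increasing for $c\ge t_1$.
So this level is our $c(s)$, and the vector $\bm\beta'(s)$ from which that algorithm builds its design is, by its definition, our $\bm b(s)$.
Moreover, $\bm t+\bm\beta$ and $\bm t+\bm b(s)$ have the same number of coordinates that are at most $\tau$, namely $\#\{j>m:t_j\le\tau\}$ if $\tau<c$ and $\#\{j:t_j\le\tau\}$ if $\tau\ge c$.
They are therefore permutations of each other, and both algorithms minimize the same function $g$.
Finally, that algorithm factors the update in the eigenbasis of $\bm A$ and changes basis afterward.
Step~3 performs these operations in the opposite order, which saves a matrix product.
\end{remark}

\section{Conclusion}

Among the admissible updates with a given trace, water filling minimizes the deficit at every threshold: the rank bound certifies this below the water level, and the trace certifies it above.
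Together with plane rotations and a one-dimensional search, this observation gives both parts of the theorem of Kleywegt, Milz, Singh, and Xie, with the same hypotheses and complexity bounds.

\begin{thebibliography}{99}
\small

\bibitem{BendelMickey}
R.~B. Bendel and M.~R. Mickey.
Population correlation matrices for sampling experiments.
\emph{Comm. Statist. Simulation Comput.}, 7:163--182, 1978.

\bibitem{ChanLi}
N.~N. Chan and K.-H. Li.
Diagonal elements and eigenvalues of a real symmetric matrix.
\emph{J. Math. Anal. Appl.}, 91:562--566, 1983.

\bibitem{DHST}
I.~S. Dhillon, R.~W. Heath Jr., M.~A. Sustik, and J.~A. Tropp.
Generalized finite algorithms for constructing Hermitian matrices with prescribed diagonal and spectrum.
\emph{SIAM J. Matrix Anal. Appl.}, 27:61--71, 2005.

\bibitem{FMP}
M.~Fickus, J.~Marks, and M.~J. Poteet.
A generalized Schur--Horn theorem and optimal frame completions.
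\emph{Appl. Comput. Harmon. Anal.}, 40:505--528, 2016. arXiv:1408.2882.

\bibitem{Fillmore}
P.~A. Fillmore.
On sums of projections.
\emph{J. Funct. Anal.}, 4:146--152, 1969.

\bibitem{HLP}
G.~H. Hardy, J.~E. Littlewood, and G.~P\'olya.
Some simple inequalities satisfied by convex functions.
\emph{Messenger Math.}, 58:145--152, 1929.

\bibitem{HornJohnson}
R.~A. Horn and C.~R. Johnson.
\emph{Matrix Analysis}.
Cambridge University Press, second edition, 2012.

\bibitem{KMSX}
A.~J. Kleywegt, J.~Milz, M.~Singh, and W.~Xie.
Optimal spectral design with prior information.
arXiv:2605.27837, 2026.

\bibitem{LiMathias}
C.-K. Li and R.~Mathias.
The Lidskii--Mirsky--Wielandt theorem---additive and multiplicative versions.
\emph{Numer. Math.}, 81:377--413, 1999.

\bibitem{MOA}
A.~W. Marshall, I.~Olkin, and B.~C. Arnold.
\emph{Inequalities: Theory of Majorization and Its Applications}.
Springer, second edition, 2011.

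\bibitem{MRS13}
P.~G. Massey, M.~A. Ruiz, and D.~Stojanoff.
Optimal dual frames and frame completions for majorization.
\emph{Appl. Comput. Harmon. Anal.}, 34:201--223, 2013. arXiv:1108.4412.

\bibitem{MRS14}
P.~G. Massey, M.~A. Ruiz, and D.~Stojanoff.
Optimal frame completions with prescribed norms for majorization.
\emph{J. Fourier Anal. Appl.}, 20:1111--1140, 2014. arXiv:1302.3859.

\bibitem{MRS15}
P.~G. Massey, M.~A. Ruiz, and D.~Stojanoff.
Multiplicative Lidskii's inequalities and optimal perturbations of frames.
\emph{Linear Algebra Appl.}, 469:539--568, 2015. arXiv:1405.4277.

\bibitem{Pukelsheim}
F.~Pukelsheim.
\emph{Optimal Design of Experiments}.
SIAM, 2006.

\bibitem{Rado}
R.~Rado.
An inequality.
\emph{J. London Math. Soc.}, 27:1--6, 1952.

\end{thebibliography}

\end{document}
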